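# Necessary and Sufficient Conditions for Robust Uniqueness of Stationary Payoffs in Majority Bargaining

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evdokimov (2026) shows that $M^\natural$-concave coalition surplus yields unique stationary payoffs in random-proposer bargaining without delay. This paper proves converses. Call a game with upward-closed feasible coalitions *robustly unique* if its payoffs are unique for all recognition probabilities, all discount factors, and all nonnegative constant and additive terms that make surplus positive and monotone. Robust uniqueness fails whenever one player is complementary to two others at the same prices. Under a quota $q\ge3$, it requires $M^\natural$-concavity on minimal winning coalitions. Under simple majority, when most players contribute additively and the others interact arbitrarily, it is equivalent to $M^\natural$-concavity. We also classify all weighted majority rules without ties. Apart from dummy players, only the rules with weights $(1,\dots,1)$ or $(2,\dots,2,1,1,1)$ admit any robustly unique surplus function. Within this class, these are also exactly the rules under which the Baron–Ferejohn game has unique payoffs for all concave utilities, recognition probabilities, and discount factors.

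## 1 Introduction

Applications of the bargaining model of Baron and Ferejohn (1989) rely on its having a single vector of stationary expected payoffs. Eraslan (2002) proved this for a quota rule, a fixed surplus, and risk-neutral players. Each assumption has since been relaxed. Eraslan and McLennan (2013) allow any voting rule. Eraslan (2016) allows risk aversion. Evdokimov (2026) allows surplus to depend on the coalition, provided that there is no delay and that surplus is $M^\natural$-concave, which is the gross substitutes condition of Kelso and Crawford (1982; see Fujishige and Yang, 2003). He asks whether weaker restrictions would suffice.

These theorems give sufficient conditions only. They leave open whether gross substitutes is needed, and whether the three extensions can be combined, as a legislature with unequal parties and heterogeneous members would require.

We address both questions for upward-closed feasible coalitions. We hold fixed the voting rule and the way players interact in production. We call the game robustly unique if payoffs are unique for all recognition probabilities, discount factors, additive productivities, and baseline surpluses, subject to surplus being positive and monotone.

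There are three contributions. First, Theorem 1 identifies a source of multiplicity that operates in any game. If one player is complementary to two others at the same prices, then there are multiple payoff vectors on an open set of parameters. The complementarities can be arbitrarily weak, and the rest of the game is unrestricted.

Second, gross substitutes is necessary as well as sufficient in two broad classes of legislatures.

- Under a quota $q\ge3$, robust uniqueness always requires $M^\natural$-concavity on minimal winning coalitions. It is equivalent to $M^\natural$-concavity if each coalition produces the surplus of its best $q$ members (Theorem 2).
- Suppose that some players interact arbitrarily and at least three others contribute additively. Then robust uniqueness under every quota is equivalent to $M^\natural$-concavity. If the additive players are a majority, robust uniqueness under simple majority alone is equivalent to it (Theorem 3).

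Third, Theorem 4 classifies weighted majority rules without ties. Ignoring dummy players, uniqueness survives arbitrary risk aversion, or arbitrary additive productivities, exactly when the rule has weights $(1,\dots,1)$ or $(2,\dots,2,1,1,1)$. Under every other such rule, *no* characteristic function is robustly unique. In particular, the natural common generalization of Eraslan and McLennan (2013) and Eraslan (2016) is false, already for four parties with weights $(2,1,1,1)$. The family $(2,\dots,2,1,1,1)$ violates gross substitutes and needs its own uniqueness proof.

The multiplicity argument starts from the feedback in Example 2 of Evdokimov (2026), in which two of three proposers stop recruiting the others and thereby make recruitment more expensive. We reproduce that feedback inside an arbitrary game, and then show combinatorially that quotas and unequal weights create the required configuration. The construction uses unequal recognition probabilities and discount factors. The uniqueness proofs avoid index theory by examining the largest price difference between two equilibria, a device familiar from general equilibrium with gross substitutes (Arrow, Block, and Hurwicz, 1959).

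With equal recognition and a common discount factor, Yan (2009a,b) gives a 150-player example of multiplicity and proves uniqueness for symmetric nondecreasing surplus. Like Evdokimov's examples, hers concerns a particular game. Theorem 3 resembles the maximal domain theorem of Gul and Stacchetti (1999), which concerns existence of Walrasian equilibrium. There is also a parallel with congestion games. The three coalitions in our construction overlap like the three routes in Braess's network, and the structures immune to Braess's paradox are characterized by Milchtaich (2006) and Fujishige et al. (2017).

Section 2 sets out the model. Sections 3, 4, and 5 present the three contributions in order, and Section 6 concludes. The longer proofs are in the appendix.

## 2 The model

Let $N=\{1,\dots,n\}$. A *game* is a pair $(\mathcal W,\chi)$, where $\mathcal W$ is a non-empty upward-closed family of non-empty coalitions and $\chi:\mathcal W\to\mathbb R$. Coalitions in $\mathcal W$ are called feasible or winning. Write $\mathcal W^i=\{C\in\mathcal W:i\in C\}$ and $z_C=\sum_{i\in C}z_i$, and write $C+i$ and $C-i$ for adding and removing a player. Bargaining takes place over a *shift* of $\chi$,
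$$
\chi^{c,w}(C)=\chi(C)+c+w_C,\qquad c\ge0,\quad w\in\mathbb R^n_+ .
$$
Shifts are always required to be strictly positive and monotone with respect to inclusion. This holds whenever $c$ and all $w_i$ are large.

Each period, player $i$ is recognized with probability $p_i>0$, where $p_N=1$. She may pass, or offer a coalition $C\in\mathcal W^i$ nonnegative shares of $\chi^{c,w}(C)$. Unanimous acceptance within $C$ ends the game, and outsiders get nothing. Otherwise a new period begins.

A share $x$ in period $t$ is worth $\delta_i^{t-1}u_i(x)$, where $\delta_i\in(0,1)$ and $u_i$ is continuous, strictly increasing, and concave, with $u_i(0)=0$. Perpetual disagreement is worth zero. Players are *risk neutral* if $u_i(x)=x$. An *equilibrium* is a stationary subgame perfect equilibrium with undominated voting.

### 2.1 Expected payoffs

Let $u_i(y_i)$ be player $i$'s discounted continuation payoff, so that $y_i$ is the price of her vote. Define net prices $z=y-w$, and put
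$$
g_z(C)=\chi(C)-z_C,\qquad \mathcal C_i(z)=\operatorname*{arg\,max}_{C\in\mathcal W^i}g_z(C),\qquad S_i=c+\max_{C\in\mathcal W^i}g_z(C),\qquad S^*=\max_iS_i .
$$

Every proposer surplus $S_i$ is positive in equilibrium. Indeed, a player with $S_i\le0$ never obtains more than her continuation payoff, so $y_i=0$. Positivity of surplus rules this out for all players at once. By monotonicity, such a player could then add herself to the coalition of a player with positive proposer surplus, a contradiction.

Thus nobody passes, and each $i$ randomizes over $\mathcal C_i(z)$. Let $\mu_i$ be the probability that $i$ belongs to the coalition formed. Then $y_i>0$ and
$$
\Big(\frac1{\delta_i}-\mu_i\Big)u_i(y_i)=p_i\big[u_i(y_i+S_i)-u_i(y_i)\big],\qquad i\in N.\tag{1}
$$
Conversely, positive prices and optimal proposal distributions that satisfy (1), with all $S_i>0$, form an equilibrium. An equilibrium exists. These standard facts are Proposition 1 of Evdokimov (2026) under risk neutrality. The same proof applies to concave utilities when the fixed point map is written in the variables $u_i(y_i)$.

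When two situations are compared, primes mark the second, and $\Delta$ denotes the second value minus the first.

**Lemma 1.** *In two equilibria with the same primitives, if $\Delta y_i>0$ and $\Delta S_i\le0$, then $\Delta\mu_i>0$.*

*Proof.* For $y,S>0$, the ratio $[u_i(y+S)-u_i(y)]/u_i(y)$ is increasing in $S$ and, by concavity, strictly decreasing in $y$. Apply (1). ∎

**Definition 1.** A game is *robustly unique* if, with risk-neutral players, the equilibrium payoff vector is unique for every shift and all $p$ and $\delta$. It is *strongly unique* if the same holds for all concave utilities.

Taking $\chi=0$ gives the additive surpluses $c+w_C$. Taking also $w=0$ gives the Baron–Ferejohn game with voting rule $\mathcal W$.

### 2.2 $M^\natural$-concavity

Extend set functions by $-\infty$ outside their domains. Let $0$ denote a fictitious player with price zero, whose addition or removal changes nothing. A function $f$ is *$M^\natural$-concave* if, for all $C,D$ in its domain and all $i\in C\setminus D$, some $j\in(D\setminus C)\cup\{0\}$ satisfies
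$$
f(C)+f(D)\le f(C-i+j)+f(D+i-j).\tag{2}
$$

**Lemma 2.** *A function $f$ with non-empty upward-closed domain is $M^\natural$-concave if and only if, for every $X$ and all distinct $i,j,k\notin X$,*
$$
f(X+i+j)+f(X)\le f(X+i)+f(X+j),\tag{3}
$$
$$
f(X+i+j)+f(X+k)\le\max\{f(X+i+k)+f(X+j),\ f(X+j+k)+f(X+i)\}.\tag{4}
$$
*Condition (3) is also imposed when $i$ and $j$ are the only players outside $X$.*

*Proof.* Replacing every set by its complement preserves $M^\natural$-concavity, (3), and (4), and makes the domain downward closed. Condition (4) then gives the local augmentation axiom, which characterizes the independent sets of a matroid (Schrijver, 2003, Theorem 39.1). On such a domain, (3) and (4) characterize $M^\natural$-concavity (Murota, 2016, Theorem 3.3). Necessity of (3) and (4) is immediate from (2). ∎

## 3 Multiplicity of expected payoffs

Fix a set $T$ of three players and real prices $z$ for the players outside $T$. For $X\subseteq T$, let
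$$
F(X)=\max\{\chi(C)-z_{C\setminus T}: C\in\mathcal W,\ C\cap T=X\},
$$
with $\max\varnothing=-\infty$. This is what $X$ can earn by hiring from outside $T$. We omit braces in the arguments of $F$. For $T=\{i,j,k\}$, put
$$
\gamma_j=F(T)+F(j)-F(ij)-F(jk),
$$
with $\gamma_j=-\infty$ if $F(j)=-\infty$. If $F(j)$ is finite, upward closure makes all four terms finite. The inequality $\gamma_j>0$ says that $i$ and $k$ are complements in the presence of $j$.

**Definition 2.** A game has *overlapping complements* if, for some $T$ and $z$, at least two of the three numbers $\gamma_j$ are positive.

In checking this condition we may *force* players outside $T$ into or out of the coalition. Sufficiently negative or positive prices have the same effect.

**Example.** Four parties have weights $(1,1,1,2)$, three votes win, and $\chi=0$. Take $T=\{1,2,3\}$ and $z_4=1$. Then $F(T)=0$, and $F(X)=-1$ for every other non-empty $X\subseteq T$. Hence every $\gamma_j$ equals one. The complementarity comes from the voting rule alone.

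**Theorem 1.**

*(i) If $(\mathcal W,\chi)$ has overlapping complements, then there is a non-empty open set of $(c,w,p,\delta)$ on which surplus is positive and strictly monotone and risk-neutral bargaining has at least two equilibrium payoff vectors.*

*(ii) If $(\mathcal W,0)$ has overlapping complements, then no game $(\mathcal W,\chi)$ is robustly unique. Moreover, the Baron–Ferejohn game with rule $\mathcal W$ has at least two equilibrium payoff vectors for some $p$, $\delta$, and piecewise linear concave utilities.*

The proof is in Appendix A.1. Overlapping complements yield prices at which players 1, 2, and 3 all want the same coalition. At these prices, player 2 is also willing to drop both 1 and 3, and player 3 is willing to drop both 1 and 2.

Make player 1 the usual proposer, and make players 2 and 3 very patient. If 2 and 3 occasionally exclude each other, their prices fall. Player 1 collects both savings, so her price rises by more than either of theirs falls. This sustains the exclusions. By taking surplus large and the exclusions rare, we keep the price changes too small to disturb the other proposers.

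## 4 Uniqueness and $M^\natural$-concavity

### 4.1 Sufficiency

The next lemma holds for any domain $\mathcal W$, upward closed or not.

**Lemma 3.** *Let $\chi$ be $M^\natural$-concave. Let $z,z'$ satisfy $\max_i\Delta z_i>0$, and let $A$ be the set of players attaining this maximum.*

*(i) If $C$ maximizes $g_z$ and $C'$ maximizes $g_{z'}$, both over $\mathcal W$ or both over the same $\mathcal W^k$, then $|C'\cap A|\le|C\cap A|$.*

*(ii) For every $i\in A$, we have $\Delta S_i\le\Delta S^*$.*

*Proof.* For feasible $C,C'$ and $i\in A\cap(C'\setminus C)$, inequality (2) gives $j\in(C\setminus C')\cup\{0\}$ with
$$
g_{z'}(C'-i+j)+g_z(C+i-j)\ge g_{z'}(C')+g_z(C)+\Delta z_i-\Delta z_j .\tag{5}
$$

For (i), take a counterexample with $|C\triangle C'|$ minimal. Such an $i$ then exists. Both new coalitions contain $C\cap C'$, so optimality and (5) imply that $j\in A$ and that $C'-i+j$ is optimal at $z'$. This gives a closer counterexample.

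For (ii), let $C$ maximize $g_z$ over $\mathcal W$, and let $C'\in\mathcal C_i(z')$. If $i\in C$, then $S_i=S^*$, and the claim follows from $S_i'\le S^{*\prime}$. Otherwise (5) gives $S^{*\prime}+S_i\ge S_i'+S^*$. ∎

Under risk neutrality, the following proposition is the monotone case of Theorem 1 in Evdokimov (2026). For a fixed surplus and a quota rule, it is due to Eraslan (2016).

**Proposition 1.** *Every $M^\natural$-concave game is strongly unique.*

*Proof.* Order two equilibria so that $\Delta S^*\le0$. Suppose that some price rises. By Lemma 3(i), $\sum_{i\in A}\Delta\mu_i\le0$. By Lemmas 3(ii) and 1, every term of this sum is positive, a contradiction. Hence $\Delta z\le0$, which implies $\Delta S^*\ge0$. Thus $\Delta S^*=0$, and interchanging the equilibria gives $\Delta z\ge0$. ∎

### 4.2 Necessity

**Theorem 2.** *Let $\mathcal W=\{C:|C|\ge q\}$ with $3\le q\le n$.*

*(i) If $(\mathcal W,\chi)$ is robustly unique, then the restriction of $\chi$ to coalitions of size $q$ is $M^\natural$-concave.*

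*(ii) Suppose that $\chi(C)=\max\{\chi(D):D\subseteq C,\ |D|=q\}$ for every $C\in\mathcal W$. Then robust uniqueness, strong uniqueness, and $M^\natural$-concavity of $\chi$ are equivalent.*

*Proof.* Suppose that the restriction is not $M^\natural$-concave. By the local exchange theorem (Murota, 2016, Theorem 3.2), there are a set $X$ of size $q-2$ and four other players, labeled 1 to 4, such that
$$
\chi(X+1+2)+\chi(X+3+4)>\max\{\chi(X+1+3)+\chi(X+2+4),\ \chi(X+1+4)+\chi(X+2+3)\}.
$$
Since $q\ge3$, we can pick $a\in X$. Force $X-a$ in, and force out everyone outside $X\cup\{1,2,3,4\}$.

Choose $z_1,\dots,z_4$ so that, in each of the three sums above, the two coalitions have equal net value. These are three independent linear conditions. Then $X+1+2$ and $X+3+4$ are tied and strictly better than the other four coalitions.

Perturb $(z_1,\dots,z_4)$ by a small generic vector $(s,-s,t,-t)$. This preserves those comparisons, and leaves a unique best coalition among the four of size $q$ that omit $a$. Relabel so that it is $X-a+2+3+4$. Choose $z_a$ so that it ties with $X+1+2$. Finally, add a large constant to all five prices, which makes larger coalitions suboptimal.

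There are now exactly three optimal coalitions. They meet $T=\{1,2,a\}$ in $T$, $\{a\}$, and $\{2\}$. Subtracting the prices of the members of $T$ from $F$ does not change any $\gamma_j$. Hence $\gamma_a,\gamma_2>0$, and Theorem 1 proves (i).

In (ii), $\chi$ is the convolution of its restriction with the zero function on $2^N$. Convolution preserves $M^\natural$-concavity (Murota, 2016, Section 6). Thus (i) and Proposition 1 give the equivalence. ∎

For $3\le q\le n-2$, part (i) requires a tie for the largest of the three sums in the proof. Robustly unique characteristic functions therefore lie in a finite union of hyperplanes. This contrasts with $q\ge n-1$, where every characteristic function is $M^\natural$-concave (Evdokimov, 2026).

The next theorem allows arbitrary interactions at all coalition sizes among a subset of the players. Partition $N$ into a set $M$ of *specialists* and a set $B$ of *backbenchers*. Let $f$ be any real function on any non-empty upward-closed family $\mathcal V\subseteq2^M$, and let $a\in\mathbb R^B$. For $1\le q\le n$, define the game $\Gamma_q$ by
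$$
\mathcal W_q=\{C:C\cap M\in\mathcal V,\ |C|\ge q\},\qquad \chi(C)=f(C\cap M)+a_{C\cap B}.
$$
When $\mathcal V=2^M$, this is an ordinary quota rule.

**Theorem 3.** *Suppose that $|B|\ge3$. The following are equivalent:*

*(a) $f$ is $M^\natural$-concave;*

*(b) $\Gamma_q$ is strongly unique for every $q$;*

*(c) $\Gamma_q$ is robustly unique for every $q$.*

*If $|M|<q\le|B|$, they are also equivalent to robust uniqueness of the single game $\Gamma_q$. In particular, this applies to simple majority whenever $|B|>|M|$.*

*Proof.* Additive terms affect neither $M^\natural$-concavity nor overlapping complements, so let $a=0$.

Suppose (a). Then $C\mapsto f(C\cap M)$ satisfies (3) and (4), because each instance involving a backbencher is either trivial or an instance of (3) for $f$. Imposing the quota preserves these inequalities, because no set on the right is smaller than the smallest set on the left. Lemma 2 and Proposition 1 give (b), which implies (c).

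Suppose that (a) fails. Then $f$ violates (3) or (4) at some $X$ with $|X|\le|M|-2$. Take either $q=|X|+3$ or any $q$ with $|M|<q\le|B|$. In both cases there is a set $B_0$ of $q-3-|X|$ backbenchers that leaves at least three backbenchers unused. Force $X\cup B_0$ in, so that three more members are needed. We will choose a triple $T$, price the two specialists $i$ and $j$, and force everyone else out.

*Case 1: (3) fails.* Let $\theta>0$ be the left side minus the right side, and let $T$ consist of three unused backbenchers. Set
$$
z_i=f(X+i)-f(X)+\theta,\qquad z_j=f(X+j)-f(X)+\theta .
$$
Hiring $i$, $j$, or both then yields $f(X)-\theta$. Therefore $F(T)=f(X)$, while $F=f(X)-\theta$ on pairs and singletons. All three $\gamma$'s equal $\theta$.

*Case 2: (4) fails.* Let $T=\{k,b,b'\}$, where $b,b'$ are unused backbenchers. For $Y\subseteq\{i,j,k\}$, write $v(Y)=f(X\cup Y)-z_{Y\cap\{i,j\}}$. The values $v(k)$ and $v(ij)$ are finite, and so are $v(ik)$ and $v(jk)$. Choose $z_i,z_j$ large, with $v(ik)=v(jk)<v(k)$. Then
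$$
F(T)=v(k),\quad F(kb)=v(ik),\quad F(b)=v(ij),\quad F(bb')=\max\{v(i),v(j),v(ij)\}.
$$
The failure of (4) gives
$$
F(kb)+F(bb')=\max\{v(jk)+v(i),\ v(ik)+v(j),\ v(ik)+v(ij)\}<v(k)+v(ij).
$$
Hence $\gamma_b>0$, and likewise $\gamma_{b'}>0$.

In both cases, Theorem 1 shows that $\Gamma_q$ is not robustly unique. ∎

Since $(\mathcal V,f)$ can be any game, Theorem 3 identifies a unique maximal domain.

**Corollary 1.** *Among games with upward-closed feasible coalitions, the $M^\natural$-concave games form the largest class that consists of robustly unique games and is closed under adding backbenchers and imposing quotas.*

## 5 Weighted majority rules

Give each player a weight $s_i\ge0$, and let $C$ win if $s_C>s_N/2$. The rule is *without ties* if no coalition has weight exactly $s_N/2$. This holds, for example, in any legislature with an odd number of seats. A member of a winning coalition is *critical* if the coalition loses without her. A *dummy* is a player who is never critical.

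**Theorem 4.** *For a weighted majority rule $\mathcal W$ without ties, the following are equivalent:*

*(a) the Baron–Ferejohn game has a unique equilibrium payoff vector for all concave utilities and all $p$ and $\delta$;*

*(b) $(\mathcal W,0)$ is robustly unique;*

*(c) $(\mathcal W,\chi)$ is robustly unique for at least one $\chi$;*

*(d) after dummies are removed, $\mathcal W$ can be represented by the weights $(1,\dots,1)$ with an odd number of players, or by $(2,\dots,2,1,1,1)$ with a positive even number of twos.*

The rules in (d) have a common description. The non-dummies form $2k-1$ *units*, and a coalition wins if it *carries* at least $k$ of them. Each unit is a single player, except that when $k\ge2$, one unit may be a *trio*. A coalition carries the trio if it contains at least two of its three members. Every unit is carried by exactly one of $C$ and $N\setminus C$.

The theorem rests on two lemmas, proved in Appendices A.2 and A.3.

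**Lemma 4.** *If $\mathcal W$ is a weighted majority rule without ties and $(\mathcal W,0)$ has no overlapping complements, then (d) holds.*

**Lemma 5.** *If (d) holds, then $(\mathcal W,0)$ is strongly unique.*

For Lemma 4, we show that the two largest players must be interchangeable. Placing them on opposite sides leaves a smaller rule without ties, and induction applies. For Lemma 5, we treat the trio as one player whose price is capped at the price of a replacement. The argument of Proposition 1 then locates any discrepancy inside the trio, where it can be ruled out directly.

*Proof of Theorem 4.* By Lemma 5, (d) implies (a) and (b). Clearly (b) implies (c). By Theorem 1(ii), each of (a) and (c) implies that $(\mathcal W,0)$ has no overlapping complements. Lemma 4 then gives (d). ∎

## 6 Conclusion

In the quota environments of Theorems 2(ii) and 3, gross substitutes is exactly the condition for stationary payoffs to be unique regardless of individual characteristics. Under weighted majority without ties, the voting rule itself precludes such a guarantee, except in two explicit families. Applications outside these families must restrict the individual parameters or select among equilibria.

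Three questions remain open. First, we do not characterize robust uniqueness for every individual game. The rules $(2,\dots,2,1,1,1)$ have minimal winning coalitions of different sizes, so they show that $M^\natural$-concavity is not always necessary. Second, Theorem 4 does not classify supermajority rules or rules that are not weighted, although Theorem 1 applies to them. Third, our necessity results let recognition probabilities and discount factors differ across players. The boundary of uniqueness under a common discount factor may lie elsewhere.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

*Step 1: Prices with two ties.* Label $T=\{1,2,3\}$ so that $\gamma_1\le\min\{\gamma_2,\gamma_3\}$. Then $\gamma_2,\gamma_3>0$. Overlapping complements is an open condition on the outside prices. We may therefore assume that $F(T)$, $F(2)$, and $F(3)$ have unique maximizers $E$, $D_2$, and $D_3$.

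For small $e>0$, extend the outside prices to $z^0\in\mathbb R^n$ by
$$
z^0_1=F(T)-F(23)-e,\qquad z^0_2=F(23)-F(3)+e,\qquad z^0_3=F(23)-F(2)+e.\tag{6}
$$
Relative to $F(T)-z^0_T$, the value of $F(X)-z^0_X$ is as follows.

| $X$ | $\{2\}$ or $\{3\}$ | $\{2,3\}$ | $\{1,2\}$ | $\{1,3\}$ | $\{1\}$ |
|---|---|---|---|---|---|
| Value | $0$ | $-e$ | $e-\gamma_2$ | $e-\gamma_3$ | $2e+\gamma_1-\gamma_2-\gamma_3$ |

The last four values are negative. Hence $\mathcal C_1(z^0)=\{E\}$ and $\mathcal C_j(z^0)=\{E,D_j\}$ for $j=2,3$.

Let $H=\{z:g_z(E)=g_z(D_2)=g_z(D_3)\}$. Move $z^0$ slightly within $H$, so that it lies on no hyperplane $g_z(C)=g_z(D)$ other than those containing $H$. There is then an open ball $U$ around $z^0$ such that, for every player $i$,
$$
\mathcal C_i(z)\subseteq\mathcal C_i(z^0)\ \text{ on }U,\qquad \mathcal C_i(z)=\mathcal C_i(z^0)\ \text{ on }U\cap H.\tag{7}
$$

For $\alpha=(\alpha_2,\alpha_3)$, define $\ell(\alpha)\in\mathbb R^n$ by
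$$
\ell_1=\tfrac{28}3(\alpha_2+\alpha_3),\qquad \ell_2=-16\alpha_3,\qquad \ell_3=-16\alpha_2,\qquad \ell_i=0\quad(i\notin T).
$$
Adding $\ell(\alpha)$ to the prices raises $g(D_2)-g(E)$ and $g(D_3)-g(E)$ by
$$
\tfrac13(28\alpha_2-20\alpha_3)\qquad\text{and}\qquad\tfrac13(28\alpha_3-20\alpha_2).\tag{8}
$$
The linear map (8) is invertible, and both coordinates are positive when $\alpha_2=\alpha_3>0$.

Take a small $\varepsilon>0$ and a generic $z$ close to $z^0-\ell(\varepsilon,\varepsilon)$. Then $z\in U$, every $\mathcal C_i(z)$ is a singleton $\{C_i\}$, and $C_1=C_2=C_3=E$. Moreover, $z+\ell(\alpha^0)\in U\cap H$ for some $\alpha^0$ with positive coordinates. Keep $z$ fixed from now on.

*Step 2: The first equilibrium.* For small $t>0$, set
$$
c=t^{-3},\qquad p_i=t^2\quad(i\ne1),\qquad p_1=1-(n-1)t^2,
$$
$$
\eta_1=\tfrac12,\qquad \eta_2=\eta_3=\tfrac t4,\qquad \eta_i=1\quad(i\notin T).
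$$
Let each $i$ propose $C_i$, and let $\mu$ be the resulting vector of inclusion probabilities. Put
$$
S_i=c+g_z(C_i),\qquad y_i=\frac{p_iS_i}{\eta_i},\qquad w_i=y_i-z_i,\qquad \delta_i=\frac1{\mu_i+\eta_i}.
$$
For $i\in T$, we have $\mu_i\ge p_1=1-O(t^2)$ and $\eta_i\ge t/4$, so $\delta_i<1$. The same is immediate for $i\notin T$. As $t\to0$, the constant $c$ and every $w_i$ tend to infinity. The shift is therefore positive and strictly monotone for small $t$. Under risk neutrality, (1) reads $\eta_iy_i=p_iS_i$. Thus $y$ is an equilibrium payoff vector.

*Step 3: The second equilibrium.* Keep these primitives. Let each $j\in\{2,3\}$ propose $D_j$ with probability $t^3\alpha_j/p_j$, and $E$ otherwise. The other players keep their proposals. The inclusion probabilities become $\mu-t^3m$, where
$$
m=\alpha_2(\mathbf 1_E-\mathbf 1_{D_2})+\alpha_3(\mathbf 1_E-\mathbf 1_{D_3}).
$$
In particular, $m_1=\alpha_2+\alpha_3$, $m_2=\alpha_3$, and $m_3=\alpha_2$.

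We seek payoffs $y+h$ with $z+h\in U\cap H$. By (7), all prescribed proposals are then optimal, and the proposer surpluses are $S_i-h_{C_i}$. Equation (1) becomes $(\eta_i+t^3m_i)(y_i+h_i)=p_i(S_i-h_{C_i})$, or
$$
\Big(1+\frac{t^3}{\eta_i}m_i\Big)h_i+\frac{p_i}{\eta_i}h_{C_i}+\frac{t^3S_ip_i}{\eta_i^2}m_i=0,\qquad i\in N.\tag{9}
$$
The coefficients are polynomials in $t$. At $t=0$, the system is
$$
h_1+2h_E+4m_1=0,\qquad h_j+16m_j=0\quad(j=2,3),\qquad h_i=0\quad(i\notin T).
$$
Its unique solution is $h=\ell(\alpha)$.

Append to (9) the two equations expressing $z+h\in H$. At $t=0$, the resulting system in $(h,\alpha)$ is affine. It is nonsingular by (8), and its solution is $(\ell(\alpha^0),\alpha^0)$. The implicit function theorem gives a nearby solution with nonsingular Jacobian for all small $t>0$.

At this solution, $z+h\in U\cap H$, the probabilities $t\alpha_j$ lie in $(0,1)$, all prices and proposer surpluses are positive, and $h\ne0$. Thus $y+h$ is a second equilibrium payoff vector.

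*Step 4: Openness.* Fix such a $t$, and perturb $(c,w,p,\delta)$. The first equilibrium has strictly optimal proposals. Its payoffs solve a linear system which, after row $i$ is divided by $\eta_i$, has linear part $h\mapsto(h_i+p_ih_{C_i}/\eta_i)_i$. This map is nonsingular for small $t$, so the first equilibrium persists and varies smoothly.

The coefficients of the system in Step 3 then also vary smoothly, with $\eta_i=1/\delta_i-\mu_i$ and $z=y-w$. Its nonsingular solution therefore persists. This proves (i).

*Step 5: Part (ii).* Suppose that $(\mathcal W,0)$ has overlapping complements at outside prices $z$, with value function $F$. At prices $\lambda z$, the value function of any $\chi$ differs from $\lambda F$ by at most $\max_C|\chi(C)|$. For large $\lambda$, the game $(\mathcal W,\chi)$ therefore has overlapping complements, and (i) applies.

Now let $\chi=0$. Replacing a negative outside price by zero changes all finite values of $F$ by the same constant. We may thus take the outside prices nonnegative and, after a perturbation, positive.

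Since $F$ is monotone, $F(T)-F(23)\ge\gamma_2>0$, and the three prices in (6) are positive too. We may therefore take $U\subset\mathbb R^n_{++}$.

With $c,w,z,h$ as constructed above, give the players a fixed surplus $c$ and utilities
$$
u_i(x)=\min\{Kx,\ x+w_i\}.
$$
Choose $K$ so large that $u_i(x)=x+w_i$ for all $x\ge\min\{z_i,z_i+h_i\}$. At the vote prices $z$ and $z+h$, equation (1) for this game coincides with the equations verified in Steps 2 and 3. The optimal proposals are also the same. Both are therefore equilibrium price vectors. ∎

### A.2 Proof of Lemma 4

Exactly one of a coalition and its complement wins. We use two consequences of the absence of overlapping complements.

**(A)** *If $i,j,l$ are distinct critical members of a winning coalition $W$ and $a\notin W$, then $W+a-i-j$ and $W+a-i-l$ do not both win.*

Otherwise, take $T=\{i,j,l\}$, force $W\setminus T$ in, price $a$ at one, and force the rest out. Then $F(T)=0$, while $F=-1$ on all pairs and on $\{j\}$ and $\{l\}$. Hence $\gamma_j=\gamma_l=1$.

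**(B)** *Suppose that $L$ loses, $a\in L$, and $L+i$, $L+j$, $L+l$ win for distinct $i,j,l$. Then $L-a+i+j$ and $L-a+i+l$ do not both lose.*

This is (A) applied to $W=N\setminus L$.

We argue by induction on $n$. Order the players so that $s_1\ge s_2\ge\cdots$. If $\{1\}$ wins, there is one unit and we are done. Otherwise, put $R=N\setminus\{1,2\}$.

*Step 1: Players 1 and 2 are interchangeable.* Suppose that $I+1$ wins and $I+2$ loses for some $I\subseteq R$. Since $R+2$ wins, we can enlarge $I$ until some $j\in R\setminus I$ satisfies
$$
I+1\text{ wins},\qquad I+2\text{ loses},\qquad I+2+j\text{ wins}.
$$
For this $j$, take $I$ minimal with these three properties. It is non-empty because $\{1\}$ loses, so pick $i\in I$. Note that $I+j$ loses, because $s_j\le s_2$.

If $I-i+2+j$ loses, then $j,2,i$ are critical in $W=I+2+j$. Both $W+1-j-2=I+1$ and $W+1-j-i=I-i+1+2$ win. This contradicts (A).

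If $I-i+2+j$ wins, then $L=I-i+1$ loses by minimality. The coalitions $L+i$, $L+2$, and $L+j$ win. But $L-1+i+2=I+2$ and $L-1+i+j=I+j$ lose. This contradicts (B).

*Step 2: The smaller rule.* Let $\mathcal H=\{X\subseteq R:X+1\text{ wins}\}$. If $s_X\ge s_R/2$, then $X+1$ wins. If $s_X\le s_R/2$, then $X+2$ loses. By Step 1, $\mathcal H$ is therefore a weighted majority rule without ties on $R$.

This rule has no overlapping complements, since it is obtained by forcing 1 in and 2 out. By induction, $X\in\mathcal H$ if and only if $X$ carries at least $k$ of $2k-1$ units.

Let $\mathcal G$ be the family of subsets of $R$ that win in $\mathcal W$. If $\mathcal G$ is empty, then $\{1,2\}$ wins. Applying (A) to $W=X+1$ and $a=2$ shows that every minimal $X\in\mathcal H$ has at most two members. So $\mathcal H$ is a dictatorship or a three-player majority. Apart from dummies, $\mathcal W$ then has weights $(1,1,1)$ or $(2,2,1,1,1)$.

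Assume that $\mathcal G$ is non-empty. Every $X\in\mathcal G$ carries at least $k$ units, so it contains a single-player unit $i$. Since $X-i+1$ wins, $X$ carries at least $k+1$ units. In particular, $k\ge2$. Moreover,

$(\ast)$ *every minimal member of $\mathcal G$ is minimal among the sets that carry at least $k+1$ units.*

Indeed, let $W$ be minimal in $\mathcal G$, and suppose that $W-i$ carries at least $k+1\ge3$ units. Two of these are single players $j,l$. Then $W+1-i-j$ and $W+1-i-l$ win, contrary to (A).

It remains to show that every subset of $R$ carrying $k+1$ units wins. By complementation, $X+1+2$ then wins exactly when $X$ carries at least $k-1$ units. Hence $\mathcal W$ is majority rule on $2k+1$ units, as required.

*Step 3: The case $k=2$.* Without a trio, the claim follows from $(\ast)$. Otherwise, let the units be $b$, $b'$, and $\{i,j,l\}$. By $(\ast)$, we may assume that $\{b,b',i,j\}$ wins.

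The coalition $L=\{1,b',i\}$ loses, and it wins upon adding $l$, $j$, or $b$. The coalition $L-1+l+j$ carries only two units and loses. By (B), $L-1+l+b=\{b,b',i,l\}$ wins. Interchanging $i$ and $j$ shows that $\{b,b',j,l\}$ wins as well.

*Step 4: The case $k\ge3$.* Suppose that some minimal set $X$ carrying $k+1$ units loses. Its complement $Y=R\setminus X$ carries $k-2\ge1$ units.

We may assume that $X+t$ carries $k+2$ units for some $t\in Y$. This is clear if $Y$ contains a single-player unit. Otherwise $Y$ contains the whole trio, and we first move one of its members to $X$. By $(\ast)$, the enlarged $X$ still loses.

The set $X$ contains at least three single-player units. Let $x,x'$ be any two of them. The coalition $L=X-x-x'+1$ loses, and it wins upon adding $x'$, $x$, or $t$. Since $L-1+x'+x=X$ loses, (B) implies that $X+t-x$ wins. Hence its complement $Y-t+x+1+2$ loses.

Take $T=\{1,2,t\}$. Force $Y-t$ in, price three single-player units of $X$ at one each, and force the rest out. Since $Y$ carries $k-2$ units and $Y-t$ carries $k-3$,
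$$
F(T)=0,\qquad F(1t)=F(2t)=-2,\qquad F(1)=F(2)=-3.
$$
The preceding paragraph gives $F(12)\le-2$. Thus $\gamma_1,\gamma_2\ge1$, a contradiction. ∎

### A.3 Proof of Lemma 5

Without a trio, the zero function on $\mathcal W$ satisfies (3) and (4), and Proposition 1 applies. Suppose, then, that there are $2k-2$ *large* players, a trio $Q$, and possibly dummies, where $k\ge2$. We will apply Lemma 3 to the zero function on all sets of a given size, which is $M^\natural$-concave. Write $a^+=\max\{a,0\}$.

*Step 1: Unit prices.* Fix an equilibrium and put $x_i=z_i^+$. Players with $z_i<0$ belong to every proposal. Each proposer $i$ minimizes $x_C$ over $\mathcal W^i$, and
$$
S_i=c+\sum_j(-z_j)^+-\min_{C\in\mathcal W^i}x_C.\tag{10}
$$

From each proposal, *select* $k$ units that it carries, including the proposer if she is large. If the trio is selected, select two of its members in the proposal, including the proposer if she is in $Q$. By optimality, every member with $x_j>0$, other than the proposer, is selected.

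We use the following notation:

- $\tau$ is the $k$th smallest value of $x$ among large players;
- $P$ is the cost of a cheapest pair in $Q$, and $Z=\min\{P,\tau\}$;
- $m_i=\min_{j\in Q-i}x_j\le P$ is the cost of a cheapest partner for $i\in Q$.

A proposer outside $Q$ selects the trio only if $P=Z$, and she then selects a cheapest pair. Let $\nu$ be the total probability of this event.

A proposer $i\in Q$ selects $k-1$ cheapest large players. She adds either a cheapest partner, at cost $m_i$, or another large player, at cost $\tau$. Let $\omega_i\in[0,p_i]$ be the probability that she proposes and selects the trio. Then $\omega_i=p_i$ if $m_i<Z$, and $\omega_i=0$ if $m_i>Z$. Also,
$$
S_i=S^*-x_i+(Z-m_i)^+,\qquad i\in Q.\tag{11}
$$

Assign the *unit price* $x_b$ to each large player $b$, and $Z$ to the trio. At these prices, every selection is a cheapest set of $k$ units, subject to containing the proposer if she is large. For a trio proposer this holds because $Z\le\tau$, with equality whenever she omits the trio. For other proposers, lowering the trio's price from $P>\tau$ to $\tau$ leaves the minimum cost unchanged. In particular, $S^*$ and each $S_b$ can be computed from (10) using unit prices.

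Let $\sigma_v$ be the probability that unit $v$ is selected, so that $\sigma_Q=\nu+\sum_{i\in Q}\omega_i$. For $i\in Q$, let $r_i$ be the probability that another proposer selects $i$. Then $\mu_b\ge\sigma_b$ and $\mu_i\ge p_i+r_i$, with equality when the player has $x>0$. For two equilibria, Lemma 1 therefore gives
$$
\Delta x_i>0\text{ and }\Delta S_i\le0\quad\Longrightarrow\quad
\begin{cases}\Delta\sigma_i>0&\text{if $i$ is large},\\ \Delta r_i>0&\text{if }i\in Q.\end{cases}\tag{12}
$$

For a set $K\subseteq Q$, we write $r_K=\kappa_0+\sum_{j\in Q}\kappa_j$. Here $\kappa_j\le\omega_j$ is the probability that $j$ proposes and selects a partner in $K$, and $\kappa_0$ is the contribution of proposers outside $Q$.

*Step 2: If $\Delta S^*\le0$, no unit price rises.* Otherwise, let $A$ be the set of units with the largest increase. By Lemma 3 and (12), $\sum_{v\in A}\Delta\sigma_v\le0$, while $\Delta\sigma_b>0$ for each large $b\in A$. Hence $Q\in A$, and
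$$
\Delta Z>0,\qquad \Delta\sigma_Q\le0.
$$
If $Z<P$, then $Z=\tau$ and $\Delta\tau\ge\Delta Z$. In that case $A$ also contains a large player, so $\Delta\sigma_Q<0$.

*Case 1: $\Delta\omega_j\ge0$ for all $j\in Q$.* If $Z<P$, then $\nu=0$, which is incompatible with $\Delta\sigma_Q<0$. So $Z=P$ and $\Delta P>0$. Let $K$ be the set of trio members with the largest $\Delta x_i$, which is positive. By (11),
$$
S_i=S^*-(x_i+m_i-P),\qquad S_i'\le S^{*\prime}-(x_i'+m_i'-P').
$$
Lemma 3(ii), applied to pairs in $Q$, now gives $\Delta S_i\le0$ on $K$. By (12), $\Delta r_K>0$.

Let $a$ be the least number of members of $K$ in a cheapest pair at $x$. If $a=0$, then $K$ is a single player who is strictly the most expensive trio member at $x'$. Then $r_K'=0$, a contradiction.

If $a\ge1$, Lemma 3(i) gives $\Delta\kappa_0\le a\Delta\nu$. It also shows that each $j\in Q$ has either $\kappa_j'=0$ or $\kappa_j=\omega_j$. Thus $\Delta\kappa_j\le\Delta\omega_j\le a\Delta\omega_j$. Summing gives $\Delta r_K\le a\Delta\sigma_Q\le0$, again a contradiction.

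*Case 2: $\Delta\omega_i<0$ for some $i\in Q$.* Then $m_i\le Z$ and $m_i'\ge Z'$. Let
$$
K=\{v\in Q:x_v\le Z,\ x_v'\ge Z'\}.
$$
This set contains every partner that $i$ selects in the first equilibrium, so $r_K>0$.

We have $\Delta\kappa_j\le\Delta\omega_j$ for each $j\in Q$. Indeed, if $m_j'\ge Z'$, then $\kappa_j=\omega_j$. If $m_j'<Z'$, then $\kappa_j'=0$ and $\omega_j'=p_j$.

A pair selected by an outsider in the first equilibrium costs $Z$ and contains someone other than $i$, so it meets $K$. A pair selected by an outsider in the second costs $Z'>0$, so it has at most one member in $K$. Hence $\Delta\kappa_0\le\Delta\nu$, and $\Delta r_K\le\Delta\sigma_Q\le0$.

There is therefore $v\in K$ with $r_v>0$ and $\Delta r_v\le0$. Since $\Delta x_v\ge\Delta Z>0$, implication (12) gives $\Delta S_v>0$. Because $r_v>0$, player $v$ belongs to a cheapest pair at $x$. By (11),
$$
S_v\ge S^*+Z-P\ge S_i,\qquad S_v\ge S^*-m_v.\tag{13}
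$$

If $\nu>0$, then $Z=P$, and (13) gives $\Delta S_v\le\Delta S^*\le0$. So $\nu=0$. If $m_v'\ge Z'$, then (11) gives $\Delta S_v\le\Delta S^*-\Delta x_v<0$. So $m_v'<Z'$.

Both members other than $i$ have $x'\ge Z'$. It follows that $v\ne i$ and $m_v'=x_i'<Z'$. By (11) and (13),
$$
S_v'\le S^{*\prime}-x_i'=S_i',\qquad S_v\ge\max\{S_i,\ S^*-x_i\}.
$$
Together with $\Delta S_v>0$ and $\Delta S^*\le0$, these inequalities give $\Delta S_i>0$ and $\Delta x_i<0$.

In the second equilibrium, both other trio members always select $i$. In the first, no outsider does. Hence $\Delta r_i\ge0$. This contradicts (12) with the equilibria interchanged.

*Step 3: Prices outside the trio agree.* Order the equilibria so that $\Delta S^*\le0$. A player with $z_j<0$ has $\mu_j=1$ and $S_j=S^*$, so her price cannot rise, by Lemma 1. Thus no $(-z_j)^+$ falls.

Step 2 and (10) now give $\Delta S^*\ge0$, so $\Delta S^*=0$. Interchanging the equilibria shows that all unit prices and all $(-z_j)^+$ agree. In particular, $\Delta Z=0$, and the large players have the same prices and proposer surpluses in both equilibria.

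A dummy $d$ has $S_d=S^*-x_d$, and $\mu_d=p_d$ if $x_d>0$. Lemma 1 gives $\Delta x_d=0$. It remains to show that $\Delta x=0$ on $Q$.

*Step 4: Prices in the trio agree.* Suppose not. Since $\Delta S^*=0$, we may order the equilibria so that $\max_Q\Delta x_i=\max_Q|\Delta x_i|>0$. Let $K$ be the set attaining the first maximum. Since $|\Delta m_i|\le\max_Q|\Delta x_j|$, equation (11) gives $\Delta S_i\le0$ on $K$. By (12), $\Delta r_K>0$.

In the second equilibrium, a trio member with a positive price is therefore selected by another proposer. Hence $Z>0$, and fewer than $k$ units have price zero. These units are always selected. For every other large player, (1) and Step 3 give $\Delta\sigma_b=\Delta\mu_b=0$. Exactly $k$ units are selected, so $\Delta\sigma_Q=0$.

If $\kappa_j'>0$ for some $j\in Q$, then $j$ has a partner $v\in K$ with $x_v<x_v'\le Z$. Thus $\omega_j=p_j$, and Lemma 3(i) gives $\kappa_j=p_j$. So $\Delta\kappa_j\le0$ for all $j\in Q$, and we must have $\Delta\kappa_0>0$. By Lemma 3(i), this requires that $\Delta\nu>0$ and that some cheapest pair at $x'$ meets $K$. Every cheapest pair at $x$ then meets $K$ too.

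Since $\Delta\sigma_Q=0$, some $i\in Q$ has $\Delta\omega_i<0$. Then $m_i'\ge Z=P'>0$. It follows that $x_i'=0$, that $i\notin K$, and that every cheapest pair at $x'$ contains $i$. Therefore $\Delta\kappa_0\le\Delta\nu$.

Each of the other two members $j$ has $m_j'=0<Z$, so $\Delta\omega_j\ge0$. Hence $\Delta\omega_i\le-\Delta\nu$.

Finally, $i$ has a cheapest partner in $K$ at $x'$. By Lemma 3(i), $\kappa_i=\omega_i$, so $\Delta\kappa_i\le\Delta\omega_i\le-\Delta\nu$. Summing the contributions gives $\Delta r_K\le0$, a contradiction. ∎

## References

Arrow, K. J., H. D. Block, and L. Hurwicz (1959). On the stability of the competitive equilibrium, II. *Econometrica* 27, 82–109.

Baron, D. P., and J. A. Ferejohn (1989). Bargaining in legislatures. *American Political Science Review* 83, 1181–1206.

Eraslan, H. (2002). Uniqueness of stationary equilibrium payoffs in the Baron–Ferejohn model. *Journal of Economic Theory* 103, 11–30.

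Eraslan, H. (2016). Uniqueness of stationary equilibrium payoffs in the Baron–Ferejohn model with risk-averse players. *International Journal of Economic Theory* 12, 29–40.

Eraslan, H., and A. McLennan (2013). Uniqueness of stationary equilibrium payoffs in coalitional bargaining. *Journal of Economic Theory* 148, 2195–2222.

Evdokimov, K. S. (2026). Multiplicity and uniqueness of stationary expected payoffs in coalitional bargaining. arXiv:2611.00542.

Fujishige, S., M. X. Goemans, T. Harks, B. Peis, and R. Zenklusen (2017). Matroids are immune to Braess paradox. arXiv:1504.07545.

Fujishige, S., and Z. Yang (2003). A note on Kelso and Crawford's gross substitutes condition. *Mathematics of Operations Research* 28, 463–469.

Gul, F., and E. Stacchetti (1999). Walrasian equilibrium with gross substitutes. *Journal of Economic Theory* 87, 95–124.

Kelso, A. S., and V. P. Crawford (1982). Job matching, coalition formation, and gross substitutes. *Econometrica* 50, 1483–1504.

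Milchtaich, I. (2006). Network topology and the efficiency of equilibrium. *Games and Economic Behavior* 57, 321–346.

Murota, K. (2016). Discrete convex analysis: A tool for economics and game theory. *Journal of Mechanism and Institution Design* 1, 151–273. Revised version, arXiv:2212.03598.

Schrijver, A. (2003). *Combinatorial Optimization: Polyhedra and Efficiency.* Springer.

Yan, H. (2009a,b). Two papers on multiplicity and uniqueness in random-proposer bargaining, cited as described in Evdokimov (2026).
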